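# EXACT CONVERGENCE RATES FOR KERNEL DENSITY ESTIMATION UNDER ASSOCIATION WITH POLYNOMIALLY DECREASING COVARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider stationary associated samples with covariances $O(k^{-a})$, $a>1$, whose pairs satisfy a diagonal decomposition, and Lipschitz kernels with a polynomially decreasing derivative. We prove a deviation inequality for the uniform error of the kernel density estimator on a compact interval. For regularly varying bandwidths of index in $(-1,0)$ it leads to an exact law of the logarithm, provided an explicit series converges. For $a\ne3$ this condition is also necessary for the law to hold for all such samples. For $h_n=n^{-\beta}$ and $a\neq3$ it reads $\beta\le(a-1)/(4+|a-3|)$.

**Keywords:** kernel estimation, association, law of the logarithm, Fuk–Nagaev inequality, diagonal decomposition.

**AMS Subject Classification:** 62G07, 62G20, 60F15.

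## 1. Introduction

For independent samples, the uniform error of the centered kernel density estimator is almost surely equivalent to a constant times $(\log(1/h_n)/(nh_n))^{1/2}$ (Stute [16]; see also Giné, Guillou [5]). Less is known under association. Masry [11] came close to this order when all finite dimensional distributions are absolutely continuous. Henriques, Oliveira [6] required only a diagonal decomposition of the distributions of pairs, as in Jacob, Oliveira [8] and Oliveira [13], and proved an exponential inequality (their Theorems 3.5 and 3.6). It gives the rate $(\log n/(n^{1-\delta}h_n))^{1/2}$ for geometrically decreasing covariances, and no almost sure rate for polynomially decreasing ones. Another exponential inequality and a uniform rate appear in Douge [2]. The Bernstein type inequalities of Kallabis, Neumann [9] and Doukhan, Neumann [3] lead to the order of the independent case, but need geometric or subgeometric decrease. For polynomial decrease of related weak dependence coefficients, the uniform rates of Ragache, Wintenberger [14] lose a power of $n$. We know of no earlier result that gives the exact constant under association, or the decrease rate needed to reach it.

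This article addresses both questions. Assume covariances $O(k^{-a})$, $a>1$, a weakened diagonal decomposition, a Lipschitz kernel with polynomially decreasing derivative, and a regularly varying bandwidth (see (A1)–(A5) below). Theorem 3.4 replaces the inequality of [6] by a Gaussian term with the asymptotically exact variance, plus a polynomial term. Theorem 3.6 proves the exact law of the logarithm when

$$\sum_{n}\frac{\Psi(h_n)}{(nh_n\log n)^{(1+a)/2}}<\infty,\qquad\text{where }\ \Psi(h)=\int_h^2y^{a-4}\,dy. \tag{1.1}$$

Theorem 4.1 shows that if $a\ne3$ and the series diverges, even the order of the independent case fails for some sample in this class. For bandwidths of order $n^{-1/5}$ the condition is exactly $a\ge2$. At $a=3$ our necessary and sufficient conditions differ by one logarithm.

The proofs rest on Newman's covariance inequalities [12], applied at all time scales with a window whose width depends on the scale. We also adapt the splitting argument of Hoffmann-Jørgensen [7], Chentsov's device of two large increments (see Billingsley [1]), Ottaviani's inequality and the truncated second moment method. Inequalities of the same Fuk–Nagaev shape for mixing sequences are in Rio [15].

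## 2. Definitions and assumptions

Fix a compact interval $J$ with nonempty interior. Write $K_{x,h}(y)=K((x-y)/h)$ and

$$\widehat f_n(x)=\frac1{nh_n}\sum_{i=1}^nK_{x,h_n}(X_i),\qquad D_n=\sup_{x\in J}\big|\widehat f_n(x)-\mathbb E\widehat f_n(x)\big|.$$

Association [4] means that coordinatewise nondecreasing functions of finitely many $X_i$ have nonnegative covariance. We use the following assumptions.

**(A1)** $(X_i)_{i\in\mathbb Z}$ is strictly stationary, associated and square integrable, with a bounded continuous density $f$.

**(A2)** $K$ is integrable and absolutely continuous, $\int K=1$, and $|K'(y)|\le C(1+|y|)^{-\alpha-1}$ a.e. for some $\alpha>1$.

**(A3)** For $k\ge1$, the law of $(X_0,X_k)$ is the sum of $f(x)f(y)\,dx\,dy$, a measure $d_k(x)\,dx\,\delta_x(dy)$ on the diagonal, and a signed measure $\nu_k$. The $d_k$ are nonnegative and continuous, and $\sum_k d_k$ converges uniformly to a bounded function. For some $\rho\in(0,1]$ and all intervals $I,I'$ of length $w\le1$,
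$$\sum_k|\nu_k|(I\times I')\le Cw^{1+\rho}.$$

**(A4)** $u(\ell):=\sum_{k\ge\ell}\operatorname{Cov}(X_0,X_k)=O(\ell^{1-a})$ for some $a>1$.

**(A5)** $h_n$ is regularly varying with index $-\beta$, where $0<\beta<1$.

In [6] the $\nu_k$ have bounded densities whose absolute values sum uniformly to a bounded function. This implies (A3) with $\rho=1$. Assumption (A2) asks for more tail decrease than [6], but covers the usual Lipschitz kernels, including the Gaussian one. Put

$$v=f+2\sum_{k\ge1}d_k,\qquad \sigma^2=\sup_{x\in J}v(x)\int K^2.$$

For $h\le 1$, $\Psi(h)$ has order $h^{a-3}$, $\log(2/h)$ or $1$ according as $a<3$, $a=3$ or $a>3$. In every case $h^{a-3}\le C\Psi(h)$. The constants $C,c>0$ may depend on the law of the sequence, on $K$ and $J$, and on parameters declared fixed.

A function of finitely many $X_i$ has *slope* $\phi$, where $\phi\ge0$ is bounded, if moving one coordinate from $y$ to $z$ changes it by at most $|\int_y^z\phi|$. Let $H_k(y,z)=\operatorname{Cov}(1_{X_0>y},1_{X_k>z})\ge0$ and

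$$\Gamma_\ell(\phi)=\sum_{|k|\ge\ell}\iint\phi(y)H_k(y,z)\,dy\,dz.$$

By Hoeffding's identity, $\Gamma_\ell(1)=2u(\ell)$. The first lemma is essentially in [12].

**Lemma 2.1.** *Assume* (A1) *and* (A4). *Let $A_1,\dots,A_r$ be index sets at mutual distance at least $\ell\ge1$, of total size at most $L$. Let $F_b$ be a bounded real function of $(X_i)_{i\in A_b}$, and let $F_b^*$ be independent variables with the laws of the $F_b$.*

*(a) If $F_1$ has slope $\phi$ and $F_2$ has constant slope $m$, then $|\operatorname{Cov}(F_1,F_2)|\le m|A_1|\Gamma_\ell(\phi)$.*

*(b) Let every $F_b$ have slope $\phi$, and put $e=L\|\phi\|_\infty\Gamma_\ell(\phi)$. Then*
$$|\mathbb E\exp(i\textstyle\sum F_b)-\mathbb E\exp(i\sum F_b^*)|\le4e.$$
*If $0\le F_b\le1$, then also $|\mathbb E\prod F_b-\prod\mathbb EF_b|\le e$.*

*(c) In the setting of (b), for all $t,\eta>0$,*
$$\mathrm P(|\textstyle\sum F_b|>(1+\eta)t)\le \mathrm P(|\sum F_b^*|>t)+C_\eta e/t^2.$$

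**Proof:** Put $\tilde F_1=\sum_{i\in A_1}\int_0^{X_i}\phi$ and $\tilde F_2=m\sum_{i\in A_2}X_i$. The functions $\tilde F_b\pm F_b$ are nondecreasing, so $|\operatorname{Cov}(F_1,F_2)|\le\operatorname{Cov}(\tilde F_1,\tilde F_2)$. Hoeffding's identity gives (a). For (b), split off one factor at a time and apply (a) to real and imaginary parts. For (c), take a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-1-\eta,1+\eta]}$. Express $\chi(\sum F_b/t)$ by Fourier inversion and apply (b) to the variables $\xi F_b/t$. ∎

For $w\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal D_w$ be the set of *cells* $I=[x_I,x_I+w)$, $x_I\in w\mathbb Z$, that meet $J$. Put $\kappa_I(y)=(1+|y-x_I|/w)^{-\alpha}$. For $w\le w'$ and $I'\in\mathcal D_{w'}$,

$$\sum_{I\in\mathcal D_w}\kappa_I\le C,\qquad \sum_{I\in\mathcal D_w,\ I\subset I'}\kappa_I\le C\kappa_{I'},\qquad \sum_{I\in\mathcal D_w}\Gamma_\ell(\kappa_I)\le Cu(\ell). \tag{2.1}$$

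The second bound follows from the first when $|y-x_{I'}|\le2w'$. Otherwise each of its at most $w'/w$ terms is at most $(2w/|y-x_{I'}|)^\alpha$.

For $0<\theta\le1$, let $\mathcal G_I^\theta$ consist of the absolutely continuous $g$ with

$$|g|\le A_0\theta\kappa_I,\qquad w|g'|\le A_0\kappa_I.$$

The constant $A_0\ge\alpha$ is chosen so that $4K_{x,h}\in\mathcal G_I^1$ whenever $x\in I$ and $w/4\le h\le2w$. Note that $\kappa_I\in\mathcal G^1_I$. For an interval of integers $A$, define

$$S_A(g)=\sum_{i\in A}\big(g(X_i)-\mathbb Eg(X_i)\big),\qquad M^\theta(A,I)=\max_{A'\subset A}\ \sup_{g\in\mathcal G_I^\theta}|S_{A'}(g)|,$$

where $A'$ runs over subintervals. Write $S_m=S_{[1,m]}$. The variable $M^\theta(A,I)$ is monotone and subadditive in $A$, is bounded by $2A_0|A|$, and has slope $A_0\kappa_I/w$.

**Lemma 2.2.** *Assume* (A1) *and* (A3). *Let $|A|=L$ and $v_L=f+2\sum_k(1-k/L)_+d_k$, so that $v_L\le v$ and $v_L\to v$ uniformly. For $I,I'\in\mathcal D_w$, $g\in\mathcal G_I^1$ and $\tilde g\in\mathcal G_{I'}^1$,*

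$$\Big|\operatorname{Cov}(S_A(g),S_A(\tilde g))-L\int g\tilde g\,v_L\Big|\le CLw^{1+\rho}. \tag{2.2}$$

*Moreover,*

$$\mathbb E\sup_{g\in\mathcal G_I^\theta}S_A(g)^2\le C\theta Lw,\qquad \mathbb EM^\theta(A,I)^2\le C\theta Lw\log^2(2L). \tag{2.3}$$

**Proof:** The difference in (2.2) equals

$$-L\int gf\int\tilde gf+\sum_{k<L}(L-k)\iint(g\otimes\tilde g+\tilde g\otimes g)\,d\nu_k.$$

Cutting the plane into squares of side $w$ gives (2.2). The same identity gives $\operatorname{Var}S_A(1_B)\le CL|B|$ for intervals $B$ of length $|B|\le1$.

Let $y_m=x_I+m\theta w$, $m\in\mathbb Z$. On $[y_m,y_{m+1})$, write $g$ as $g(y_m)$ plus the integral of $g'$. Uniformly in $g\in\mathcal G_I^\theta$, this gives

$$|S_A(g)|\le C\sum_m\frac{\theta}{(1+|m|\theta)^{\alpha}}\Big(|S_A(1_{[y_m,y_{m+1})})|+\frac1{\theta w}\int_{y_m}^{y_{m+1}}|S_A(1_{[y,y_{m+1})})|\,dy\Big).$$

Minkowski's inequality yields the first part of (2.3).

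Every subinterval of $A$ is a union of dyadic blocks, with at most two blocks of each of $O(\log 2L)$ lengths. For each length, bound the maximum by the root of the sum of squares. This gives the second part. ∎

Our main object is

$$Q^\theta(L,w,s)=\sum_{I\in\mathcal D_w}\mathrm P\big(M^\theta([1,L],I)>s\big).$$

Over short stretches of time it pays to widen the cells. Let $C_0\ge2A_0$ be a large constant, and fix $w$ and $\theta$. Call a dyadic width $w'$ *permitted for* $(L,s)$ if $w'=w$ or $w<w'\le\min(1,s/(C_0L))$. Put $\theta'=\theta$ in the first case and $\theta'=1$ in the second. Let $W(L,s)$ be the largest permitted width. Then

$$\theta'Lw'\le\max(\theta Lw,s),\qquad\text{and}\qquad W(L,s)\ge\max\Big(w,\frac{s}{2C_0L}\Big)\ \text{ if } s\le C_0L. \tag{2.4}$$

**Lemma 2.3.** *Assume* (A1). *If $|A|=L$, $w'$ is permitted for $(L,s)$ and $I'\in\mathcal D_{w'}$, then*

$$\#\{I\in\mathcal D_w:\ I\subset I',\ M^\theta(A,I)>s\}\le N(A,I',s):=\big(C_0M^{\theta'}(A,I')/s-1\big)_+.$$

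**Proof:** The case $w'=w$ is clear. Otherwise $Lw'\le s/C_0$. Since $M^\theta(A,I)\le A_0\sum_{i\in A}\kappa_I(X_i)+CLw$, each counted cell has $\sum_{i\in A}\kappa_I(X_i)\ge s/(2A_0)$. If $k\ge1$ cells are counted, (2.1) gives

$$M^1(A,I')\ge S_A(\kappa_{I'})\ge cks-CLw'\ge2ks/C_0,$$

provided $C_0$ is large enough. Hence $N\ge2k-1\ge k$. ∎

We shall use this lemma together with the identity

$$\sum_{I'\in\mathcal D_{w'}}\mathbb EN(A,I',s)=\int_1^\infty Q^{\theta'}(L,w',xs/C_0)\,dx. \tag{2.5}$$

## 3. Main results

We begin with two estimates of $Q^\theta$ at levels well above the standard deviation. Call $(L,w,\theta,s)$ *$\delta$-admissible* (for $n$) if

$$L\le n,\qquad w\ge1/n,\qquad \max(s,\theta Lw)\le n^{-\delta}s^2.$$

By (2.4), passing to a permitted width and dividing $s$ by a constant preserves admissibility, with any smaller $\delta$, for large $n$.

**Lemma 3.1.** *Assume* (A1), (A3) *and* (A4), *and fix $\delta,\epsilon>0$. For large $n$, every $\delta$-admissible quadruple satisfies*
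$$Q^\theta(L,w,s)\le n^\epsilon Ls^{-1-a}\Psi(w).$$

**Proof:** Fix an integer $r\ge4(a+3)/\delta$. Let $R=\lceil n^\gamma\rceil$, where $0<\gamma<\delta/8$ and $\gamma(r+a+1)<\epsilon$. We prove the following by induction on $k$. For each $\delta'>\delta/2$ and large $n$, all $\delta'$-admissible quadruples with $L\le R^k$ satisfy

$$Q^\theta(L,w,s)\le C_{k,\delta'}R^{r+a+1}Ls^{-1-a}\Psi(w). \tag{3.1}$$

Since a fixed $k>1/\gamma$ covers all $L\le n$, this suffices. We have $Q^\theta=0$ when $s>C_0L$, which settles $k=0$. In the induction step we may therefore assume $s\le C_0L$, and then $L\ge R$.

Let $w'=W(L,s)$, $x\ge1$, $s'=xs/C_0$ and $\ell=\lceil L/R\rceil\le R^{k-1}$. Cover $[1,L]$ by $R$ consecutive intervals $A_b$ of length $\ell$. For $I'\in\mathcal D_{w'}$ put $M_b=M^{\theta'}(A_b,I')$.

If $M^{\theta'}([1,L],I')>s'$, then either some $M_b$ exceeds $s'/(4r)$, or at least $2r$ of them exceed $s'/(2R)$. In the second case the variables

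$$F_b=\min\{1,(4RM_b/s'-1)_+\}$$

equal $1$ for $r$ pairwise nonadjacent intervals. They have slope $CR\kappa_{I'}/(s'w')$. By (2.3), (2.4) and Chebyshev's inequality,

$$R\,\mathbb EF_b\le CR^2x^{-2}n^{-\delta/2}\log^2n\le x^{-2}n^{-\delta/4}.$$

Apply Lemma 2.1(b) to each of the at most $R^r$ choices of intervals, and sum over the at most $Cn$ cells. Using (2.1),

$$Q^{\theta'}(L,w',s')\le R\,Q^{\theta'}\Big(\ell,w',\frac{s'}{4r}\Big)+\frac{C}{x^{2}n^{a+2}}+\frac{CR^{r+2}L\,u(\ell)}{(s'w')^2}.$$

Each term is at most $x^{-2}$ times a bound of the form (3.1). For the first, use the induction hypothesis with an exponent in $(\delta/2,\delta')$, together with $R\ell\le2L$. For the second, use $s\le C_0n$. For the third, (2.4) gives

$$u(\ell)\le CR^{a-1}L^{1-a}\le CR^{a-1}(s/w')^{1-a},$$

and $(w')^{a-3}\le C\Psi(w)$. Lemma 2.3 and integration in (2.5) complete the step. ∎

The factor $n^\epsilon$ has to be removed in order to reach the critical bandwidths.

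**Lemma 3.2.** *Assume* (A1), (A3) *and* (A4), *and fix $\delta>0$. For large $n$, every $\delta$-admissible quadruple satisfies*
$$Q^\theta(L,w,s)\le CLs^{-1-a}\Psi(w).$$

**Proof:** Put $s_i=s/(12(i+1)^2)$ for $i\ge0$. Suppose that $M^\theta([1,L],I)>s$. Let $j$ be the least integer such that some dyadic interval $A=(m2^j,(m+1)2^j]$ has $M^\theta(A\cap[1,L],I)>s_0$. Then $s_0/C_0\le2^j\le L$, and in particular $j\ge1$.

By minimality, $A$ and its two neighbours of the same length contribute at most $6s_0=s/2$ to $M^\theta([1,L],I)$. The rest of $[1,L]$ is covered by the intervals

$$B_i^+=(\max A+2^{j+i},\ \max A+2^{j+i+1}],\qquad 2^{j+i}\le L,$$

and their mirror images $B_i^-$ to the left of $A$. Since $2\sum_i s_i<s/2$, some $B=B_i^\pm$ satisfies

$$M^\theta(A,I)>s_0\quad\text{and}\quad M^\theta(B,I)>s_i. \tag{3.2}$$

It remains to bound the expected number of cells satisfying (3.2), summed over $j$, $i$, $A$ and the sign.

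Put $k=j+i$, and let $T$ be the power of two in $(n^{\delta/2}/2,n^{\delta/2}]$. Define

$$w_B=W(2^k,s_i),\qquad w_A=\min\{W(2^j,s_0),Tw_B\}.$$

Then $w_A\ge w_B$, and $w_A$ is permitted for $(2^j,s_0)$. By Lemma 2.3, the number of cells $I$ inside a given $I^+\in\mathcal D_{w_A}$ that satisfy (3.2) is at most $FG$, where

$$F=N(A,I^+,s_0),\qquad G=\sum_{I'\in\mathcal D_{w_B},\ I'\subset I^+}N(B,I',s_i).$$

We write $\mathbb EFG=\mathbb EF\,\mathbb EG+\operatorname{Cov}(F,G)$ and treat the two parts separately.

*Products of means.* Since $(x-1)_+\le x^2$, (2.3) and (2.4) give

$$\mathbb EG\le CTn^{-\delta}\log^6n\le Cn^{-\delta/2}\log^6n.$$

For fixed $j$, the intervals $A$ have total length at most $2L$. So (2.5) and Lemma 3.1 give

$$\sum_{A,I^+}\mathbb EF\le Cn^{\delta/4}Ls^{-1-a}\Psi(w).$$

There are $O(\log^2n)$ pairs $(j,i)$, so the products of means contribute at most $CLs^{-1-a}\Psi(w)$.

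*Covariances.* The slopes of $F$ and $G$ are $C\kappa_{I^+}/(s_0w_A)$ and $C/(s_iw_B)$. The distance from $A$ to $B$ exceeds $2^k$. Put $m_k=\min(1/w,2^k/s)$. By (2.4),

$$1/w_B\le C(i+1)^2m_k,\qquad 1/w_A\le C\big(m_j+(i+1)^2m_k/T\big).$$

By Lemma 2.1(a) and (2.1), the covariances therefore total at most

$$\frac{CL}{s^{2}}\sum_{k:\ s_0/C_0\le2^k\le L}2^{k(1-a)}m_k\sum_{i=0}^k(i+1)^6\Big(m_{k-i}+\frac{m_k}T\Big).$$

Since $k\le\log_2n$, the inner sum is at most $Cm_k(1+\log^+(2^kw/s))^7$. The terms of the outer sum with $2^k\le s/w$ add up to at most

$$Cs^{1-a}\sum_{k:\ s_0/C_0\le 2^k\le s/w}(s/2^k)^{a-3}\le Cs^{1-a}\Psi(w).$$

As $a>1$, the remaining terms add up to at most $Cw^{-2}(s/w)^{1-a}\le Cs^{1-a}\Psi(w)$. ∎

To go down to Gaussian levels we use two classical inequalities for independent variables $\xi_b$. If they are centered, bounded by $y$, and have total variance at most $V$, Bernstein's inequality gives

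$$\mathrm P(|\textstyle\sum\xi_b|>t)\le2\exp\big(-t^2/(2V+2yt/3)\big).$$

If they are nonnegative and $p\ge1$, Rosenthal's inequality gives

$$\mathbb E(\textstyle\sum\xi_b)^p\le C_p\big\{(\sum\mathbb E\xi_b)^p+\sum\mathbb E\xi_b^p\big\}.$$

**Lemma 3.3.** *Assume* (A1)–(A4), *and fix $\delta>0$ and $0\le\tau_0<\tau$. Let $n$ be large and $n^{\delta-1}\le h\le n^{-\delta}$. Let $\mathcal F$ be a set of functions of the form $K_{x,h'}$ or $K_{x,h'}-K_{x,h}$, with $x\in J$ and $h/2\le h'\le2h$, all satisfying $\int g^2v\le\tau_0^2h$. Then, for all $t>0$,*

$$\mathrm P\Big(\max_{m\le n}\sup_{g\in\mathcal F}|S_m(g)|>t\Big)\le\frac Ch\exp\Big(-\frac{t^2}{2\tau^2nh}\Big)+\frac{Cn\Psi(h)}{t^{1+a}}.$$

**Proof:** As $\tau>\tau_0$ is arbitrary, it is enough to prove the bound with $(1+14\eta)t$ in place of $t$ on the left, for each small fixed $\eta>0$. Put

$$z=t^2/(nh),\qquad \Delta=nt^{-1-a}\Psi(h).$$

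The claim is trivial unless $z\ge2\tau^2\delta\log n$ and $\Delta$ is below a small constant, so assume both.

Let $w\in[h,2h)$ be dyadic. For $I\in\mathcal D_w$, let $\mathcal F_I\subset\mathcal G_I^1$ consist of the members of $\mathcal F$ with $x\in I$, and write $\|S\|_I=\sup_{g\in\mathcal F_I}|S(g)|$. If $z\ge n^{\delta/4}$, Lemma 3.2 with $L=n$ gives the result. So let $z<n^{\delta/4}$. Then $t/h\le n^{1-3\delta/8}$ and $\Delta\ge cn^{-a}$.

*Step 1: blocks.* Fix $\tau_1\in(\tau_0,\tau)$ and $\gamma>0$ with

$$\gamma<\delta/4,\qquad 2\gamma\le(a-1)\delta/8,\qquad 2\gamma\le\delta(\tau^2/\tau_1^2-1).$$

Split $[1,n]$ into blocks $B_1,\dots,B_r$, alternately long, of length $\lceil n^{1-\gamma}\rceil$, and short, of length $\ell=\lceil n^{1-\delta/4}\rceil$. The last block may be incomplete, and $r\le Cn^\gamma$. With $M_b=M^1(B_b,I)$ and $p=4(a+2)/\gamma$, put

$$e_I=\frac{n\Gamma_\ell(\kappa_I)}{t^2h^2},\qquad \Delta_I=\sum_b\mathbb E\min\{(M_b/t)^p,(M_b/t)^2\}.$$

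We claim that

$$\sum_Ie_I\le Cn^{-2\gamma}\Delta,\qquad \sum_I\Delta_I\le C\Delta. \tag{3.3}$$

The first bound follows from (2.1) and $\ell\ge n^{\delta/8}t/h$. For the second, Lemma 3.2 applies to every block at all levels $s\ge tn^{-\gamma/4}$. Integrating the tails,

$$\sum_I\Delta_I\le Cn^{2-p\gamma/4}+C\Delta\int_0^\infty\min(x^{p-1},x)\,x^{-1-a}\,dx\le C\Delta.$$

In particular we may assume $\Delta_I\le\eta^p$ for all $I$.

*Step 2: a net.* Put $\pi=\max(\Delta_I,n^{-\gamma})$. By (A2), the derivatives of $K_{x,h'}$ in $x$ and in $h'$ are bounded by $C\kappa_I/w$. Hence $\mathcal F_I$ has a subset $\mathcal N_I$ of size at most $C\pi^{-2}$ such that each member of $\mathcal F_I$ differs from a member of $\mathcal N_I$ by an element of $\mathcal G_I^\pi$. Moreover,

$$\sum_I\mathrm P\Big(\sup_{g\in\mathcal G_I^\pi}|S_n(g)|>\eta t\Big)\le C\Delta. \tag{3.4}$$

Indeed, if $\pi=\Delta_I$, the corresponding term is at most $C\Delta_I$ by (2.3). The other terms add up to at most $Q^{n^{-\gamma}}(n,w,\eta t)$, to which Lemma 3.2 applies.

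*Step 3: truncation.* Put $y=t\pi^{1/p}$. Let $V_b(g)$ be $S_{B_b}(g)$ clipped to $[-y,y]$ and then centered. We have

$$|S_{B_b}(g)-V_b(g)|\le(M_b-y)_++\mathbb E(M_b-y)_+,$$

$$\sum_b\mathbb E(M_b-y)_+\le t\Delta_I(t/y)^{p-1}\le t\Delta_I^{1/p}\le\eta t.$$

Apply Lemma 2.1(c) and Rosenthal's inequality to the variables $\min\{(M_b-y)_+,t\}$, separately over the long and the short blocks. This gives

$$\mathrm P\Big(\sum_b(M_b-y)_+>4\eta t\Big)\le C(\Delta_I+e_I). \tag{3.5}$$

Clipping does not increase variances. By (2.2), the variances of the $V_b(g)$ sum to at most $(\tau_0^2+o(1))nh$ over the long blocks, and to $o(nh)$ over the short ones. By Lemma 2.1(c) and Bernstein's inequality,

$$\mathrm P\Big(\Big|\sum_{\rm long}V_b(g)\Big|>(1+\eta)t\Big)+\mathrm P\Big(\Big|\sum_{\rm short}V_b(g)\Big|>2\eta t\Big)\le C\big(e^{-z/(2\tau_1^2)}+e^{-c\pi^{-1/p}}+e_I\big).$$

Sum this over $g\in\mathcal N_I$ and over $I$, using

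$$\pi^{-2}\le n^{2\gamma},\qquad n^{2\gamma}e^{-z/(2\tau_1^2)}\le e^{-z/(2\tau^2)},\qquad \pi^{-2}e^{-c\pi^{-1/p}}\le C(\Delta_I+n^{-a-1}).$$

Together with (3.3)–(3.5), we obtain

$$\sum_I\mathrm P\big(\|S_n\|_I>(1+9\eta)t\big)\le Ch^{-1}e^{-z/(2\tau^2)}+C\Delta. \tag{3.6}$$

*Step 4: the maximum.* Let $Z_0=0$ and $Z_k=\max_{j\le k}\|S_{B_1\cup\dots\cup B_j}\|_I$. Let $\psi$ be $0$ up to $(1+12\eta)t$, $1$ from $(1+13\eta)t$ on, and linear in between. Put

$$F_k=\psi(Z_k)-\psi(Z_{k-1}),\qquad G_k=\min\Big\{1,\Big(2-\frac{\|S_{B_{k+2}\cup\dots\cup B_r}\|_I}{\eta t}\Big)_+\Big\}.$$

Then $F_k\ge0$ and $\sum_k F_k=\psi(Z_r)\le1$. Also $\mathbb EG_k\ge1/2$ by (2.3), and $|\operatorname{Cov}(F_k,G_k)|\le Ce_I$ by Lemma 2.1(a).

If $F_kG_k>0$, then $\|S_n\|_I>(1+9\eta)t$ or $M_{k+1}>\eta t$. Therefore

$$\tfrac12\mathbb E\psi(Z_r)\le \mathrm P\big(\|S_n\|_I>(1+9\eta)t\big)+\mathrm P\big(\max_bM_b>\eta t\big)+Cre_I.$$

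Finally, $\max_{m\le n}\|S_m\|_I\le Z_r+\max_bM_b$ and $\mathrm P(\max_bM_b>\eta t)\le C\Delta_I$. Sum over $I$ and use (3.3) and (3.6). ∎

The counterpart of Theorem 3.6 of [6] is now immediate.

**Theorem 3.4.** *Assume* (A1)–(A4) *and $n^{\delta-1}\le h_n\le n^{-\delta}$ for some $\delta>0$. For each $\tau>\sigma$ there is a constant $C$ such that, for large $n$ and all $\varepsilon>0$,*

$$\mathrm P(D_n>\varepsilon)\le\frac C{h_n}\exp\Big(-\frac{nh_n\varepsilon^2}{2\tau^2}\Big)+\frac{Cn\Psi(h_n)}{(nh_n\varepsilon)^{1+a}}.$$

**Proof:** Uniformly on $J$, $h^{-1}\int K_{x,h}^2v\to v(x)\int K^2$ as $h\to0$. Apply Lemma 3.3 with $\tau_0\in(\sigma,\tau)$ and $t=nh_n\varepsilon$. ∎

From now on put

$$t_n=\sqrt{2nh_n\log(1/h_n)},\qquad \Delta_n=nt_n^{-1-a}\Psi(h_n),\qquad \beta_a=\frac{a-1}{4+|a-3|}.$$

Under (A5), $\Delta_n$ is regularly varying with index $\frac12\{1-a+\beta(4+|a-3|)\}$. So (1.1) is equivalent to $\sum_k\Delta_{\lfloor\zeta^k\rfloor}<\infty$, for any $\zeta>1$. It implies

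$$\Delta_n\to0\qquad\text{and}\qquad\beta\le\beta_a\le(a-1)/4. \tag{3.7}$$

**Lemma 3.5.** *Assume* (A1)–(A5) *and* (1.1). *If $0<\tau<\sigma$, then $\mathrm P(nh_nD_n\le\tau t_n)=O(n^{-c})$ for some $c>0$.*

**Proof:** Write $h=h_n$, and let $w\in[h,2h)$ be dyadic. Choose $\tau_1\in(\tau,\sigma)$ and a compact interval $J'\subset J$ of positive length on which $v\int K^2>\tau_1^2$. Fix $\eta\in(0,1/4)$ with $\tau_1(1-\eta)(1-2\eta)>\tau$, and put $\gamma=\eta\min(\beta,1-\beta)/(5a)$.

Use alternating long and short blocks $B_b$ of lengths $\lceil n^{1-3\gamma}\rceil$ and $\ell=\lceil n^{1-4\gamma}\rceil$. Put

$$y=n^{-\gamma}\sqrt{nh},\qquad M_{b,I}=M^1(B_b,I),\qquad e_I=h^{-3}\Gamma_\ell(\kappa_I).$$

By (3.7), $h^{-4}n^{1-a}\le n^{o(1)}$, and hence

$$\sum_Ie_I\le hn^{4a\gamma}. \tag{3.8}$$

*Choice of cells.* Lemma 3.2 and (3.7) give

$$\sum_{I,b}\mathbb E[M_{b,I}^2;M_{b,I}>y]\le Cny^{1-a}\Psi(h)\le y^2n^{(a+2)\gamma}.$$

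Sort the cells contained in $J'$ by the residue of $x_I/w$ modulo $\lceil h^{-\eta}\rceil$. Each class has $m\asymp h^{\eta-1}$ cells, and some class $\mathcal C$ satisfies

$$\sum_{I\in\mathcal C}\sum_b\mathbb E[M_{b,I}^2;M_{b,I}>y]\le y^2n^{-\gamma}. \tag{3.9}$$

Only cells of $\mathcal C$ are used below.

Let $V_{b,I}$ be $S_{B_b}(K_{x_I,h})$ clipped to $[-y,y]$ and centered. By (3.9), with probability at least $1-n^{-\gamma}$ no clipping occurs, and then $|S_n(K_{x_I,h})-\sum_bV_{b,I}|\le y$ for every $I$. The variances of the $V_{b,I}$ over short blocks sum to at most $Cn^{-\gamma}nh$. So Lemma 2.1(c), Bernstein's inequality and (3.8) give

$$\mathrm P\Big(\max_I\Big|\sum_{\rm short}V_{b,I}\Big|>2\sqrt{nh}\Big)=O(n^{-c}).$$

By (3.9) and the Cauchy–Schwarz inequality, clipping changes sums of block covariances by $O(n^{-\gamma}nh)$. For distinct cells of $\mathcal C$ we have $\int\kappa_I\kappa_{I'}\le Ch^{1+\eta}$. Thus (2.2) gives, for large $n$ and $I\ne I'$,

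$$\sigma_I^2:=\sum_{\rm long}\operatorname{Var}V_{b,I}\ge\tau_1^2nh,\qquad \sum_{\rm long}\operatorname{Cov}(V_{b,I},V_{b,I'})=O(n^{-c}nh).$$

Put $T_I=\sigma_I^{-1}\sum_{\rm long}V_{b,I}$ and $\lambda=(1-2\eta)\sqrt{2\log(1/h)}$. By the choice of $\eta$, it suffices to show that $\max_IT_I>(1-\eta)\lambda$ with probability $1-O(n^{-c})$.

*Independent blocks.* Define $T_I^*$ in the same way from independent copies of the vectors $(V_{b,I})_I$. Its summands are centered and $O(n^{-\gamma})$. Hence, for $I\ne I'$ and $|\mu|,|\mu'|\le2\lambda$,

$$\log\mathbb E\exp(\mu T_I^*+\mu'T_{I'}^*)=(\mu^2+\mu'^2)/2+O(n^{-c}). \tag{3.10}$$

Take a smooth $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{(-1,1)}$, and set

$$\Phi(x)=e^{\lambda x-\lambda^2/2}\,\chi\Big(\frac{x-\lambda}{\eta\lambda}\Big).$$

Then $\Phi\le\Phi_*:=e^{(1/2+\eta)\lambda^2}\le h^{2\eta-1}$, so that $\Phi_*/m\le Ch^\eta$.

With $\epsilon=\eta\lambda/2$, use the bounds $1_{\pm(x-\lambda)>\epsilon}\le e^{\pm\epsilon(x-\lambda)-\epsilon^2}$ in (3.10). They show that the cutoff removes at most $Ce^{-\epsilon^2/2}=O(n^{-c})$ from the mean. Therefore, for $I\neq I'$,

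$$\mathbb E\Phi(T_I^*)=1+O(n^{-c}),\qquad \mathbb E\Phi(T_I^*)\Phi(T_{I'}^*)\le1+O(n^{-c}),\qquad \mathbb E\Phi(T_I^*)^2\le2\Phi_*.$$

It follows that

$$\mathbb E\Big(\frac1m\sum_I\Phi(T_I^*)-1\Big)^2=O(n^{-c}). \tag{3.11}$$

*Return to the sample.* We have

$$\int(1+\xi^2)|\widehat\Phi(\xi)|\,d\xi\le C(\|\Phi\|_1+\|\Phi^{(4)}\|_1)\le C\lambda^5\Phi_*.$$

By Lemma 2.1(b), the characteristic functions of $(T_I,T_{I'})$ and $(T_I^*,T_{I'}^*)$ differ by at most $C(\xi^2+\xi'^2)(e_I+e_{I'})$. By Fourier inversion and (3.8), removing the stars changes the left side of (3.11) by at most

$$C\lambda^{10}(\Phi_*/m)^2\,m\sum_Ie_I\le C\lambda^{10}h^{3\eta}n^{4a\gamma}=O(n^{-c}).$$

So, with probability $1-O(n^{-c})$, some $\Phi(T_I)$ is positive. This forces $T_I>(1-\eta)\lambda$. ∎

**Theorem 3.6.** *Assume* (A1)–(A5) *and* (1.1). *Then, almost surely,*

$$\lim_{n\to\infty}\sqrt{\frac{nh_n}{2\log(1/h_n)}}\ \sup_{x\in J}\big|\widehat f_n(x)-\mathbb E\widehat f_n(x)\big|=\Big(\sup_{x\in J}v(x)\int K^2\Big)^{1/2}. \tag{3.12}$$

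**Proof:** Let $n_k=\lfloor\zeta^k\rfloor$ with $1<\zeta<2$. For $\tau'>\tau>\sigma$, Theorem 3.4 gives

$$\mathrm P(nh_nD_n>\tau't_n)\le Ch_n^{(\tau'/\tau)^2-1}+C\Delta_n,$$

which is summable along $n_k$. With Lemma 3.5 and the Borel–Cantelli lemma, this proves (3.12) along $n_k$.

Now let $n_k\le m\le n_{k+1}$ and $h=h_{n_k}$. For large $k$, (A5) gives $h_m/h\in[1/\zeta,\zeta]$ and $t_m/t_{n_k}\in[1/\zeta,\zeta]$. Write

$$S_m(K_{x,h_m})-S_{n_k}(K_{x,h})=S_m(K_{x,h_m}-K_{x,h})+S_{(n_k,m]}(K_{x,h}).$$

Fix $\omega>0$, and apply Lemma 3.3 at level $\omega t_{n_k}$ to both terms. For the first, the sample size is $n_{k+1}$ and we may take

$$\tau_0^2=\|v\|_\infty\sup_{1/\zeta\le r\le\zeta}\int\big(K(y/r)-K(y)\big)^2dy,$$

which tends to $0$ as $\zeta\downarrow1$. For the second, $\tau_0^2=\|v\|_\infty\int K^2$ and the sample size is $n_{k+1}-n_k\sim(\zeta-1)n_k$.

When $\zeta$ is close to $1$, both bounds are $O(h+\Delta_{n_k})$, hence summable. Almost surely, the difference above is therefore eventually at most $2\omega t_{n_k}$, uniformly in $m$ and $x$. Let $\zeta\downarrow1$ and then $\omega\downarrow0$ along sequences. ∎

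## 4. Examples and convergence rates

**4.1. Geometrically decreasing covariances.** Here (A4) holds for every $a$, and $\beta_a\to1$ as $a\to\infty$. So under (A1)–(A3), the limit (3.12) holds for every bandwidth satisfying (A5). This removes the factor $n^{\delta/2}$ from the rate in [6] and identifies the constant. When the pairs put no mass on the diagonal, $v=f$ and the constant is that of the independent case.

**4.2. Polynomially decreasing covariances.** We now show that (1.1) cannot be weakened when $a\ne3$. The obstruction is a rare event that, for a long stretch of time, moves all observations falling in some interval to its right endpoint. The most harmful interval has length of order $1$ when $a>3$, and length close to $h_n$ when $a<3$.

**Theorem 4.1.** *Let $a>1$, assume* (A2) *and* (A5), *and suppose that*

$$\sum_n\frac{h_n^{-(3-a)_+}}{(nh_n\log n)^{(1+a)/2}}=\infty. \tag{4.1}$$

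*Then there is a sequence satisfying* (A1), (A3) *and $\operatorname{Cov}(X_0,X_k)=O(k^{-a})$ for which*

$$\limsup_{n\to\infty}\sqrt{nh_n/\log n}\;D_n=\infty\qquad\text{almost surely.}$$

*If $\beta>\beta_a$, the sequence can be chosen to satisfy the stronger diagonal decomposition of* [6].

**Proof:** *Parameters.* Let $n_j=2^j$, $\bar h_j=h_{n_j}$ and $\bar t_j=t_{n_j}$. Put

$$\epsilon_j=\min\{1,\ n_j\bar t_j^{\,-1-a}\bar h_j^{-(3-a)_+}\}.$$

By (4.1), $\sum_j\epsilon_j=\infty$. If $\beta>\beta_a$, take $R_j=j$. Otherwise take $R_j=(1+\sum_{i\le j}\epsilon_i)^{1/(a+11)}$. In both cases $R_j\to\infty$, $R_j\le j$ for large $j$, and $R_{j+1}/R_j\to1$. For $j\ge j_0$, with $j_0$ large, set

$$w_j=\begin{cases}1,&a\ge3,\\ R_j^5\bar h_j,&a<3,\end{cases}\qquad L_j=\lceil R_j\bar t_j/w_j\rceil,\qquad \lambda_j=\min\{n_j^{-1},L_j^{-1-a}w_j^{-4}\}.$$

Then $\bar h_j\le w_j\le1$, the $L_j$ increase geometrically, and $L_j/n_j$ decreases geometrically. Consequently,

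$$\sum_j\lambda_jL_j<\infty,\qquad \sum_{j:\,L_j>k}\lambda_jL_jw_j^4\le Ck^{-a},\qquad \lambda_jL_j^2w_j^2\le Cj^3\bar h_j. \tag{4.2}$$

Also $\sum_jn_j\lambda_j=\infty$. Indeed, if $\beta>\beta_a$, then $n_j\lambda_j=1$ eventually. Otherwise $n_j\lambda_j\ge c\epsilon_jR_j^{-a-11}$, and the Abel–Dini theorem applies.

*The sequence.* Let the $U_i$ be independent standard normal variables, with density $\varphi\le1$. Independently, let $\Pi$ be a Poisson process of points $(j,m,z)$, with $j\ge j_0$, $m\in\mathbb Z$ and $z\in\mathbb R$, having intensity $\lambda_j\,dz$ for each $(j,m)$. Define

$$X_i=U_i\vee\sup\{z:\ (j,m,z)\in\Pi,\ m<i\le m+L_j,\ z-w_j\le U_i\}.$$

The sequence is stationary and nondecreasing in $U$ and in $\Pi$. Increasing functionals of a Poisson process are positively correlated (the Harris–FKG inequality, [10, Theorem 20.4]), and so are increasing functions of independent variables. Conditioning on $\Pi$ shows that $(X_i)$ is associated.

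For $r\ge0$ and $k\ge0$, put

$$\Lambda_k(r)=\sum_j\lambda_j(L_j-k)_+(w_j-r)_+,\qquad \Theta_k=e^{\Lambda_k}-1,\qquad G=e^{-\Lambda_0},$$

and let $G=0$ on $(-\infty,0)$. By (4.2), $\Theta_k\le C\Lambda_k$, and $\Theta_k$ is Lipschitz, convex and nonincreasing. So $\vartheta_k=-\Theta_k'$ is nonnegative and nonincreasing.

The variable $Y_i=X_i-U_i\in[0,1]$ is independent of $U_i$ and has distribution function $G$. Hence $f$ is smooth and at most $1$, and (A1) holds.

*Distributions of pairs.* For $k\ge1$, Poisson void probabilities give, for $x\ge s$ and $y\ge s'$,

$$\mathrm P(X_0\le x,X_k\le y\mid U_0=s,U_k=s')=G(x-s)G(y-s')\{1+\Theta_k(x\vee y-s\wedge s')\}. \tag{4.3}$$

Therefore

$$H_k(x,y)=\iiint_{s,s'<z}\varphi(s)\varphi(s')\,\vartheta_k(z-s\wedge s')\,[G(x-s)1_{x<z}]\,[G(y-s')1_{y<z}]\,ds\,ds'\,dz.$$

Integrating in $x$ and $y$, and using (4.2),

$$\operatorname{Cov}(X_0,X_k)\le\int_0^\infty\!\!\int_0^\infty rr'\vartheta_k(r\vee r')\,dr\,dr'=3\int_0^\infty r^2\Theta_k(r)\,dr\le Ck^{-a}.$$

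The first bracket in $H_k$ is the distribution function of the signed measure $\pi_{s,z}-G(z-s)\delta_z$, where $\pi_{s,z}$ is the law of $s+Y_0$ restricted to $(-\infty,z)$. The second bracket has the same form. Expand the product of these two measures.

The term $\delta_z\otimes\delta_z$ gives the continuous diagonal density

$$d_k(z)=\int_0^\infty\!\!\int_0^\infty\varphi(z-r)\varphi(z-r')G(r)G(r')\vartheta_k(r\vee r')\,dr\,dr'\le2\int_0^\infty\Theta_k.$$

The term $\pi\otimes\pi$ has a density at most $f(x)f(y)\Theta_k(|x-y|)$. The two mixed terms are carried by $\{x<y\}$ and $\{x>y\}$ respectively. Their densities are bounded in absolute value by

$$\int_0^\infty\vartheta_k\big((r+|x-y|)/2\big)\,dr=2\Theta_k(|x-y|/2).$$

Thus $\nu_k$ has a density bounded in absolute value by $3\Theta_k(|x-y|/2)$.

Now $\sum_k\Theta_k(r)\le C\sum_j\lambda_jL_j^2(w_j-r)_+$. By (4.2), $\sum_k\|d_k\|_\infty<\infty$. For intervals $I,I'$ of length $w$, we also get

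$$\sum_k|\nu_k|(I\times I')\le Cw\sum_j\lambda_jL_j^2w_j\min(w,w_j)\le Cw\sum_jj^3\min(w,\bar h_j)\le Cw^{3/2}.$$

This proves (A3). If $R_j=j$, then moreover $\sum_k\Theta_k(0)\le C\sum_jj^3\bar h_j/w_j<\infty$, which gives the decomposition of [6].

*Effect of one point.* Fix $y_0$ with $K(y_0)\ne0$, and a compact interval $J'$ of positive length in the interior of $J$. Add to $\Pi$ a point $(j,m,z)$ with $0\le m<n_j/2$ and $z\in J'$. Its only effect is to move some of the $X_i$, $m<i\le m+L_j$, to $z$. Among those moved are all $X_i$ for which

$$E_i=\{z-w_j\le U_i<z,\ Y_i=0\}$$

occurred before the addition.

We have $p:=\mathrm P(E_i)\ge cw_j$. By (4.3), $\mathrm P(E_0\cap E_k)\le p^2(1+\Theta_k(0))$. Since $\Theta_k(0)\to0$ and $L_jw_j\to\infty$, Chebyshev's inequality shows that at least $cL_jw_j$ observations move, with probability $1-o(1)$.

Let $g=K_{z+y_0\bar h_j,\bar h_j}$, so that $g(z)=K(y_0)$. For the original sequence,

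$$\mathbb E|S_{n_j}(g)|+\sum_{i=m+1}^{m+L_j}\mathbb E|g(X_i)|\le C\sqrt{n_j\bar h_j}+CL_j\bar h_j=o(L_jw_j).$$

So there is $c_1>0$ such that, after the addition, the event

$$\mathcal E_j=\{n_j\bar h_jD_{n_j}\ge c_1R_j\bar t_j\}$$

has probability $1-o(1)$, uniformly in $m$ and $z$.

*Conclusion.* Let $N_j$ count the points $(j,m,z)\in\Pi$ with $0\le m<n_j/2$ and $z\in J'$. These are independent Poisson variables, and $\sum_j\mathbb EN_j=\infty$. Mecke's formula [10, Theorem 4.1] states that

$$\mathbb E\sum_{\xi\in\Pi}F(\xi,\Pi)=\int\mathbb EF(\xi,\Pi+\delta_\xi)\,\mu(d\xi)$$

for $F\ge0$, where $\mu$ is the intensity. It gives $\mathbb E[N_j1_{\mathcal E_j^c}]=o(\mathbb EN_j)$. Hence

$$\sum_{j\le k}N_j1_{\mathcal E_j}\Big/\sum_{j\le k}\mathbb EN_j\longrightarrow1$$

in probability. Infinitely many $\mathcal E_j$ therefore occur almost surely, and $R_j\to\infty$ finishes the proof. ∎

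For $a\ne3$, condition (4.1) is the negation of (1.1). Theorems 3.6 and 4.1 thus give a complete criterion.

**Corollary 4.2.** *Assume* (A2) *and* (A5), *and let $a>1$, $a\ne3$. The limit* (3.12) *holds for every sequence satisfying* (A1), (A3) *and $\operatorname{Cov}(X_0,X_k)=O(k^{-a})$ if and only if* (1.1) *holds. For $h_n=n^{-\beta}$, this happens if and only if*

$$\beta\le\frac{a-1}{7-a}\quad(1<a<3),\qquad\qquad \beta\le\frac{a-1}{a+1}\quad(a>3).$$

**Proof:** Only the last statement remains to be checked. If $\beta\ne\beta_a$, the sign of the index of $\Delta_n$ decides convergence. If $\beta=\beta_a$, the terms of (1.1) have order $n^{-1}(\log n)^{-(1+a)/2}$, which is summable. ∎

For $a=3$ and $h_n=n^{-\beta}$, the law holds when $\beta<1/2$ and can fail when $\beta>1/2$. Our results do not decide the single case $(a,\beta)=(3,1/2)$.

Finally, suppose that $f$ has a bounded second derivative and that $K$ is symmetric with $\int y^2|K(y)|\,dy<\infty$. Take $h_n=(\log n/n)^{1/5}$, so that the bias is $O(h_n^2)$. For $a=2$ the terms of (1.1) have order $1/(n\log^2n)$. Under (A1)–(A3), covariances $O(k^{-2})$ therefore give the optimal rate of the independent case,

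$$\sup_{x\in J}|\widehat f_n(x)-f(x)|=O\big((\log n/n)^{2/5}\big)\qquad\text{almost surely.}$$

By Theorem 4.1, with this bandwidth the exponent $2$ cannot be lowered.
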